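# Optimal Allocation in Adaptive Clinical Trials with Proportionally Many Prognostic Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alban, Chick and Zoumpoulis (2022) formulate the design of a sequential trial with predictive and prognostic covariates as a dynamic program that is too large to compute. We solve it to first order when there are finitely many patient types and the number of Gaussian prognostic covariates grows in proportion to the sample size $T$. The optimal expected opportunity cost is asymptotic to an explicit constant divided by $T$. The optimum is reached by a one-step rule that deliberately uses too tight a prior for the prognostic coefficients and relaxes it on an explicit schedule. The unmodified one-step rule is strictly suboptimal. We also obtain the exact asymptotic value of the sequential A/B testing problem of Bhat et al. (2020) with Gaussian covariates. Sequential balancing multiplies the information from randomization by at most $5.544\ldots$, and this constant is sharp.

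*Keywords:* adaptive clinical trial design; prognostic covariates; expected value of information; covariate balancing; random matrices

---

A prognostic covariate affects a patient's outcome but not the choice of treatment. Its coefficient must still be estimated, and this uses information that could have served to compare treatments. With a few such covariates the loss is small. With hundreds of baseline measurements in a trial of several hundred patients, it can be most of the trial. The trial manager can recover part of the loss by choosing each treatment after seeing the patient's covariates. We determine how much can be recovered, and how.

Three features make this difficult:

1. Each patient is allocated before later covariates are seen.
2. The sample covariance matrix is far from its mean, so the state of the dynamic program contains a large random matrix.
3. The treatment comparison that matters is not known in advance.

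Our contributions are as follows.

- **Algorithmic contribution.** We give an explicit rule that maximizes, to first order, the information about a treatment comparison among all non-anticipatory rules (Theorem 1).
- **Analytical contributions.** We find the leading term of the Bayes-optimal opportunity cost for any number of treatments (Theorem 2). We show that the fEVI policy of Alban et al. (2022) misses the optimal information by a constant factor (Proposition 2).
- **Pragmatic contributions.** We give a sharp universal limit on the benefit of sequential balancing (Theorem 3) and the exact optimum under least-squares analysis (Theorem 4).

Our scope is limited to predictive covariates with finitely many values and to Gaussian prognostic covariates independent of them.

## 1. Related Literature and Contributions

**Balancing prognostic covariates.** Pocock and Simon (1975) and Atkinson (1982) proposed sequential balancing rules for a fixed number of covariates. Recent asymptotic theory includes Li and Simchi-Levi (2026) and arXiv:2612.21358.

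The closest work is Bhat et al. (2020), who maximize the least-squares precision of a treatment effect. They show that it can stay of order $T$ when all covariates are known in advance. For sequential arrivals, they replace the sample covariance matrix by the population one and solve the resulting two-dimensional dynamic program. That replacement is accurate when covariates are few relative to subjects. We solve the original problem when their ratio has a positive limit. To our knowledge, its value in this regime was not known.

**Sampling to learn the best alternative.** Alban et al. (2022) prove that fEVI is consistent in fixed dimension. Komiyama et al. (2021) show, without covariates, that Bayesian simple regret has order $1/T$ and comes from near ties. We use that localization, together with a duality argument in the style of Elfving (1952). Azriel et al. (2021) optimize designs for personalized rules in fixed dimension. Singhvi et al. (2026) find exact regret in high-dimensional Gaussian bandits, for cumulative rewards.

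**Methods.** Our potential function is a resolvent with a moving shift, a device familiar from Batson et al. (2012). Certifying an incremental algorithm through a dual control problem is reminiscent of El Alaoui et al. (2021). The new step is that one particular speed of the shift gives an upper bound for every policy and also closes the equations of motion of the matching policy.

## 2. Mathematical Model of a Sequential Trial with Many Covariates

### 2.1. Information and decisions

Patient $t=1,\dots,T$ has a type $K_t$ in a finite set, with $\mathbb P(K_t=k)=p_k>0$, and prognostic covariates $X_t\in\mathbb R^m$. All these variables are independent. After seeing $(K_t,X_t)$, the manager chooses a treatment $W_t\in\{1,\dots,n\}$. The outcome is

$$Y_t=\phi(K_t,W_t)^\top\mu+X_t^\top\beta+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\tag{1}$$

and is observed after $\Delta$ further enrollments. The known vectors $\phi(k,w)\in\mathbb R^d$ encode the labeling, that is, which treatment effects and interactions may be active. A policy may use everything observed so far and may randomize.

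**Assumption 1 (Labeling).** *The vectors $\phi(k,w)$ span $\mathbb R^d$. Each type has its own baseline: for each $k$ there is $u_k$ with $\phi(k',w)^\top u_k=\mathbb 1_{k'=k}$ for all $k',w$. The prior of $\mu$ is normal with density $f$. None of these objects depends on $T$.*

The labeling of types and treatments in the sepsis example of Alban et al. (2022) has this form.

**Assumption 2 (Prognostic covariates).** *$X_t\sim\mathcal N(0,\mathrm{Id})$, and $\beta\sim\mathcal N(0,\sigma^2(T\Lambda)^{-1})$ independently of $\mu$. As $T\to\infty$, $m/T\to\gamma\in(0,\infty)$. The eigenvalues of $\Lambda$ lie in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, and their empirical distribution converges to $\nu$.*

Correlated covariates are covered by whitening. The scaling keeps the variance of $X_t^\top\beta$ comparable to $\sigma^2$. Section 4.2 treats a flat prior.

### 2.2. Trial value

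Post-trial patients have type $k$ with probability $\tilde p_k$. Prognostic terms cancel when treatments are compared, so we write the oracle's value as

$$U(\mu)=\sum_k\tilde p_k\max_w\phi(k,w)^\top\mu .$$

Once all outcomes are observed, the manager selects a treatment $\tilde w(k)$ for each type. The opportunity cost is $U(\mu)-\sum_k\tilde p_k\phi(k,\tilde w(k))^\top\mu$. Let $\mathrm{EOC}^*(T)$ be the infimum of its expectation over all policies. Up to subtraction from $\mathbb E\,U(\mu)$, this is the value of the dynamic program of Alban et al. (2022).

### 2.3. Information about one direction

Suppose $\mu$ varies along a direction $h$, and put $z_t=\phi(K_t,W_t)^\top h$. For $a\ge0$ define

$$I_t(a)=\min_{b\in\mathbb R^m}\Big\{\frac1T\sum_{j\le t}(z_j-X_j^\top b)^2+b^\top(\Lambda+a\,\mathrm{Id})b\Big\},\tag{2}$$

with minimizer $b_t(a)$. If $\mathbf X$ has rows $X_t^\top$, then

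$$T\,I_T(0)=z^\top\Omega z,\qquad \Omega=\big(\mathrm{Id}+\mathbf X(T\Lambda)^{-1}\mathbf X^\top\big)^{-1}.$$

Given $\mathbf X$, the vector $\mathbf X\beta+\varepsilon$ has covariance $\sigma^2\Omega^{-1}$. So $T I_T(0)/\sigma^2$ is the information along $h$ once $\beta$ is integrated out.

Fix a nonzero vector $v=(v_k)\ge0$. Call a sequence $z$ *$v$-admissible* if $|z_t|\le v_{K_t}$ and $(K_t,X_t,z_t)$ is adapted to a filtration $(\mathcal F_t)$ such that $(K_{t+1},X_{t+1})$ is independent of $\mathcal F_t$. This allows dependence on past outcomes. Put

$$\|v\|_1=\sum_kp_kv_k,\qquad\|v\|_2^2=\sum_kp_kv_k^2,\qquad \kappa(v)=\sqrt{2/\pi}\;\|v\|_1/\|v\|_2 .$$

The *basic trial* has one type, two treatments coded $z_t=\pm1$, and outcomes $\tau z_t+X_t^\top\beta+\varepsilon_t$, with a normal prior on $\tau$. There $\kappa=\sqrt{2/\pi}$.

## 3. The Optimal Policy

### 3.1. The schedule

For $x\ge0$ let

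$$H(x)=\gamma\int\frac{\nu(d\lambda)}{\lambda+x},\qquad \Gamma(x)=\frac1{1+H(x)},\qquad\Psi=\Gamma^{-1}.$$

For example, if $\Lambda=\lambda\,\mathrm{Id}$ then $\Psi(g)=\gamma g/(1-g)-\lambda$. For $s\in[0,1]$ and $a\ge0$, let $g(s,a)$ be the unique root in $(0,1)$ of

$$g=\Gamma(a+sg).\tag{3}$$

Write $g_a=\partial g/\partial a$ and $\eta_0=g(1,0)$.

Fix $\kappa\in(0,1)$ and define

$$D(x)=1+2\kappa x+x^2,\qquad\chi(x)=\exp\Big(-\int_0^x\frac{2\kappa}{D(y)}\,dy\Big),\qquad\omega=D\chi .$$

For $\bar r>0$ with $\chi(\bar r)>\eta_0$, and for $0\le x\le\bar r$, put

$$\hat g(x)=\eta_0\frac{\chi(x)}{\chi(\bar r)},\qquad \hat s(x)=\frac1{\omega(x)}\int_0^x\Psi'(\hat g)\,d\omega,\qquad \hat a=\Psi(\hat g)-\hat s\hat g.\tag{4}$$

**Proposition 1.** *Exactly one $\bar r$ satisfies $\hat s(\bar r)=1$. For this value $\hat s$ is strictly increasing. The functions $r=\hat s^{-1}$ and $a=\hat a\circ r$ on $[0,1]$ satisfy $g(s,a(s))=\hat g(r(s))$ and*

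$$\frac{da}{ds}=-g\Big(1+\frac\kappa r\Big),\qquad\frac{d(r^2)}{ds}=g_a\,D(r),\qquad r(0)=0,\quad a(1)=0,\tag{5}$$

*where $g$ and $g_a$ are evaluated at $(s,a(s))$.*

Define the *efficiency* $\eta$ and the *optimal information* $\mathcal E$ by

$$\eta(\kappa)=\int_0^{\bar r}\hat g(x)(1+\kappa x)\,d\hat s(x),\qquad \mathcal E(v)=\|v\|_2^2\,\eta(\kappa(v)).\tag{6}$$

Computing them takes one scalar equation and one-dimensional integrals.

### 3.2. The scheduled rule

Let $a(\cdot)$ be the schedule for $\kappa=\kappa(v)$. The *scheduled rule* is

$$\varsigma_{t+1}=-\operatorname{sign}\big(X_{t+1}^\top b_t(a(t/T))\big),\qquad z_{t+1}=\varsigma_{t+1}v_{K_{t+1}},\tag{7}$$

with ties broken by a fair coin. It predicts the new patient's assignment by a ridge regression of past assignments on covariates, and then assigns the opposite.

**Theorem 1.** *Under Assumption 2, as $T\to\infty$:*

1. *$\sup_z\mathbb E\,(I_T(0)-\mathcal E(v))^+\to0$, where the supremum is over all $v$-admissible sequences.*
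2. *Under the scheduled rule, $\mathbb E\,|I_T(0)-\mathcal E(v)|\to0$.*
3. *If the signs $\varsigma_t$ are instead independent fair coins, then $\mathbb E\,I_T(0)\to\|v\|_2^2\,\eta_0$.*

In the basic trial, the fEVI index increases with the precision that $\tau$ will have once all enrolled patients, including the new one, are observed. So fEVI maximizes $I_{t+1}(0)$. By (EC.2) below, it is rule (7) with $a\equiv0$, a deterministic Bayesian form of Atkinson's rule. The scheduled rule is therefore fEVI computed with $\Lambda+a(t/T)\mathrm{Id}$ in place of $\Lambda$. This change matters at first order.

**Proposition 2.** *In the basic trial under Assumption 2, there is $\delta>0$ such that fEVI satisfies $\mathbb P\big(I_T(0)>\eta(\sqrt{2/\pi})-\delta\big)\to0$.*

## 4. Theoretical Properties of the Optimal Trial

### 4.1. The optimal opportunity cost

Consider the hyperplanes $\{\mu:(\phi(k,w)-\phi(k,w'))^\top\mu=0\}$ with $\phi(k,w)\ne\phi(k,w')$. Let $\mathcal C$ contain one unit normal $c$ for each distinct hyperplane. Near a point $y\in c^\perp$ that lies on no other such hyperplane, $U(\mu)$ is a linear function plus $\frac12J_c(y)|c^\top\mu|$, for some $J_c(y)\ge0$. Define

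$$v_k^h=\tfrac12\Big(\max_w\phi(k,w)^\top h-\min_w\phi(k,w)^\top h\Big),\qquad \mathcal I(c)=\min_{h:\,c^\top h=1}\mathcal E(v^h).$$

**Theorem 2.** *Under Assumptions 1 and 2, with any delay $\Delta=o(T)$,*

$$\lim_{T\to\infty}T\cdot\mathrm{EOC}^*(T)=\frac{\sigma^2}2\sum_{c\in\mathcal C}\frac1{\mathcal I(c)}\int_{c^\perp}J_c(y)f(y)\,dy .$$

The limit is approached by policies that randomize a small fraction of patients, locate the nearest hyperplane, and then apply the scheduled rule to it.

**Example 1.** Suppose each type and treatment has its own mean $\mu_{kw}$. Let $f_{kij}$ be the prior density of $\mu_{ki}-\mu_{kj}$ at zero, multiplied by the conditional probability, given that tie, that $i$ and $j$ are best for type $k$. By Theorem 1, $\mathcal E$ is nondecreasing in $v$. So the minimizing $h$ may be taken to involve only type $k$, and

$$T\cdot\mathrm{EOC}^*(T)\to\sum_k\frac{2\sigma^2\tilde p_k}{p_k\,\eta\big(\sqrt{2p_k/\pi}\big)}\sum_{i<j}f_{kij}.$$

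### 4.2. The limit of sequential balancing

**Theorem 3.** *For all $\gamma$, $\nu$ and $\kappa$,*

$$1<\frac{\eta(\kappa)}{\eta_0}<C_\kappa:=\exp\Big(\frac{2\kappa\arccos\kappa}{\sqrt{1-\kappa^2}}\Big).$$

The constant $C_\kappa$ increases with $\kappa$, and $\kappa(v)\le\sqrt{2/\pi}$. So the gain from sequential balancing is always below $C^*=C_{\sqrt{2/\pi}}=5.544\ldots$

Now take $z_t=\pm1$ and analyze the trial by least squares. The precision of the treatment effect is $T\mathcal P_T/\sigma^2$, where

$$\mathcal P_T=\min_{b_0,b}\frac1T\sum_{t\le T}(z_t-b_0-X_t^\top b)^2 .$$

Maximizing $\mathbb E\,\mathcal P_T$ is the sequential problem of Bhat et al. (2020). It is invariant under invertible affine maps of the covariates, so the next result covers every nondegenerate Gaussian covariate law. Let $\eta^{\rm LS}(\gamma)$ be given by (4) and (6) with

$$\kappa=\sqrt{2/\pi},\qquad\Psi(g)=\frac{\gamma g}{1-g},\qquad\eta_0=1-\gamma .$$

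**Theorem 4.** *If $m/T\to\gamma\in(0,1)$, then the supremum of $\mathbb E\,\mathcal P_T$ over non-anticipatory rules converges to $\eta^{\rm LS}(\gamma)$. Moreover,*

$$1-\eta^{\rm LS}(\gamma)\sim\frac{\pi\gamma^2}8\quad(\gamma\downarrow0),\qquad\qquad\eta^{\rm LS}(\gamma)\sim C^*(1-\gamma)\quad(\gamma\uparrow1).$$

*In particular, for $\kappa=\sqrt{2/\pi}$ the upper bound in Theorem 3 cannot be lowered.*

## 5. Discussion

Randomization with least-squares adjustment loses a fraction $\gamma$ of the sample. When $\gamma$ is small, optimal sequential allocation loses only about $\pi\gamma^2/8$. When $\gamma$ is near one, it loses almost everything.

A manager who sees all covariates in advance avoids this collapse. She can take the signs of a uniformly random unit vector orthogonal to the regressors, which gives $\mathcal P_T\ge2/\pi-o_P(1)$. The cost of sequential arrival is therefore unbounded as $\gamma\uparrow1$.

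For the allocation step, our results favor shrinking the prognostic coefficients more than one believes appropriate, especially early in the trial. The first equation of (5) shows two reasons. The term $g$ accounts for what later patients will reveal about $\beta$. The term $g\kappa/r$ accounts for the later opportunity to correct today's imbalance.

Continuous predictive covariates and non-Gaussian prognostic covariates remain open.

---

# E-Companion

Throughout, $C$ denotes a constant that depends on neither $T$ nor the policy, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

## EC.1. Proof of Proposition 1

*Properties of $\Gamma$.* The function $\Gamma$ increases from $\Gamma(0)>0$ to $1$. It is concave, because Cauchy–Schwarz gives $2H'^2\le HH''$. Hence (3) has exactly one root, and $s\Gamma'(a+sg)<1$ there. By the implicit function theorem, $g$ is smooth and

$$g_a=\frac1{\Psi'(g)-s}>0 .$$

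Also, $\Psi'$ is increasing, $\Psi(\eta_0)=\eta_0$, $\Psi'(\eta_0)>1$, and

$$\Psi'(g)(1-g)^2=\frac{H^2}{|H'|}\big(\Psi(g)\big)\ge\gamma\lambda_0^2/\lambda_1^2 .$$

Since $\omega'=2x\chi$, definition (4) gives

$$\hat s'=\frac{2x}{D}\big(\Psi'(\hat g)-\hat s\big),\qquad \hat g'=-\frac{2\kappa}{D}\,\hat g.\tag{EC.1}$$

*Existence.* The allowed values of $\bar r$ form an interval $(0,r_{\max})$. On it, $\hat s(\bar r)$ is continuous and tends to $0$ as $\bar r\downarrow0$. There are two cases at the other end.

- If $r_{\max}=\infty$, then $\hat s(\bar r)\ge\Psi'(\eta_0)(1-1/\omega(\bar r))$, which eventually exceeds $1$.
- If $r_{\max}<\infty$, then $\hat g\to\chi$ as $\bar r\uparrow r_{\max}$. Since $1-\chi(x)\le2\kappa x$, the lower bound on $\Psi'$ and Fatou's lemma give $\hat s(\bar r)\to\infty$.

So a root exists. By (EC.1), $\hat s'>0$ wherever $x>0$ and $\hat s\le1$. Hence $\hat s$ can cross the level $1$ only upward, and at a root it is strictly increasing on $[0,\bar r]$.

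*Uniqueness.* In the variable $u=-\log\hat g$, equation (EC.1) reads

$$\frac{d\hat s}{du}=\frac x\kappa\big(\Psi'(e^{-u})-\hat s\big).$$

Suppose there were two roots. The curve of the larger root starts from $\hat s=0$ at a smaller $u$, and it has a larger $x$ at each common $u$. It is therefore above the other curve initially, and it would have strictly greater slope at a first meeting point. That is impossible. But both curves end at $(-\log\eta_0,1)$, a contradiction.

*The differential equations.* By (EC.1),

$$\hat a'=(\Psi'(\hat g)-\hat s)\hat g'-\hat s'\hat g=-\hat g\,(1+\kappa/x)\,\hat s' .$$

Also $\hat a(\bar r)=\Psi(\eta_0)-\eta_0=0$, so $\hat a\ge0$. By construction $\hat g=\Gamma(\hat a+\hat s\hat g)$, so $\hat g=g(\hat s,\hat a)$. Finally, $2x/\hat s'=g_aD$. These identities give (5). ∎

The derivative of $r^2$ is continuous and positive on $[0,1]$. Hence $1/r(s)\le Cs^{-1/2}$, a bound we use repeatedly.

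## EC.2. Proof of Theorem 1

### EC.2.1. Preliminaries

Put

$$M_t=\Lambda+\frac1T\sum_{j\le t}X_jX_j^\top,\qquad R_t(a)=(M_t+a\,\mathrm{Id})^{-1},\qquad d_t=\frac1T\sum_{j\le t}z_jX_j ,$$

so that $b_t(a)=R_t(a)d_t$. Taking $b=0$ in (2) shows that $\lambda_0|b_t(a)|^2\le I_t(a)\le\max_kv_k^2$. Also $\|R_t(a)\|\le1/\lambda_0$. The derivatives in $a$ are

$$I_t'=|b_t|^2,\qquad I_t''=-2b_t^\top R_tb_t,\qquad I_t'''=6b_t^\top R_t^2b_t .$$

All three are therefore bounded by a deterministic constant.

Let $G_t(a)=(1+X_{t+1}^\top R_t(a)X_{t+1}/T)^{-1}$, and abbreviate $X=X_{t+1}$ and $z=z_{t+1}$. The Sherman–Morrison formula and its derivative in $a$ give

$$I_{t+1}(a)-I_t(a)=\tfrac1T\,G_t\,(z-X^\top b_t)^2,\tag{EC.2}$$

$$I'_{t+1}(a)-I'_t(a)=\tfrac1T\big[G_t'\,(z-X^\top b_t)^2+2G_t\,(z-X^\top b_t)X^\top R_tb_t\big].\tag{EC.3}$$

We use the following theorem of Marchenko and Pastur (1967), in the form given by Silverstein and Bai (1995). If $t/T\to s$, then the empirical eigenvalue distribution of $M_t$ converges weakly, in probability, to a nonrandom law $\nu_s$. The function $h(s,a)=\gamma\int(x+a)^{-1}\nu_s(dx)$ satisfies

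$$h=H\big(a+s/(1+h)\big).$$

For $s=0$ this is immediate, because $M_t-\Lambda$ has rank $o(m)$. Comparing with (3) gives $g=1/(1+h)$.

**Lemma EC.1.** *$G_t(a)-g(t/T,a)\to0$ and $G_t'(a)-g_a(t/T,a)\to0$ in $L^2$, uniformly over $t<T$ and bounded $a\ge0$.*

*Proof.* By compactness it suffices to treat sequences along which $t/T\to s$ and $a$ converges. For $j=1,2$, the quadratic form $X^\top R_t^jX/T$ has conditional mean $\operatorname{tr}R_t^j/T$ and conditional variance $O(1/T)$. These means converge to $h$ and $-\partial_ah$. Hence $G_t\to g$ and $G_t'=G_t^2X^\top R_t^2X/T\to g_a$ in probability. Both are bounded, since $0\le G_t\le1$ and $0\le G_t'\le1/\lambda_0$. ∎

### EC.2.2. An identity valid for every policy

Fix any $\kappa\in(0,1)$, not necessarily $\kappa(v)$, together with its schedule. Write $a_t,r_t,g_t,g_{a,t}$ for the values along the schedule at $s=t/T$. Unless an argument is shown, $b_t$ and $R_t$ are evaluated at $a_t$. Put

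$$\rho_t=|b_t|,\qquad\bar v=\sqrt{2/\pi}\,\|v\|_1,\qquad A=\int_0^1g\,ds,\qquad B=\int_0^1gr\,ds .$$

Then $\eta(\kappa)=A+\kappa B$.

Because $|da/ds|\le Cs^{-1/2}$ and $da/ds$ is continuous on $(0,1]$, equation (5) gives

$$\sum_{t=1}^T(a_{t-1}-a_t)^2\to0,\qquad\sum_{t=1}^T\Big|a_{t-1}-a_t-\frac{g_t}T\Big(1+\frac\kappa{r_t}\Big)\Big|\to0.\tag{EC.4}$$

In the rest of this section, $o(1)$ denotes a term that tends to zero in $L^1$, uniformly over admissible sequences and over the upper limit of summation.

**Lemma EC.2.** *For every $v$-admissible $z$,*

$$I_T(0)=A\|v\|_2^2+\frac{B\bar v^2}\kappa-\frac1T\sum_{t=1}^{T-1}g_t\Big[\frac\kappa{r_t}\Big(\rho_t-\frac{\bar v\,r_t}\kappa\Big)^2+L_t\Big]+o(1),$$

*where*

$$L_t=\mathbb E_t\big[(v_{K_{t+1}}+|X^\top b_t|)^2-(z-X^\top b_t)^2\big]\ge0 .$$

*Proof.* Since $I_0\equiv0$ and $a_T=0$,

$$I_T(0)=\sum_{t=0}^{T-1}\big[I_{t+1}(a_t)-I_t(a_t)\big]+\sum_{t=1}^T\big[I_t(a_t)-I_t(a_{t-1})\big].$$

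We make three replacements.

1. Insert (EC.2) in the first sum and replace $G_t$ by $g_t$. Given $\mathcal F_t$, the variable $X^\top b_t$ is normal with bounded variance. By Cauchy–Schwarz and Lemma EC.1, the error is $o(1)$.
2. Replace each resulting term by its conditional mean. The error is a martingale with $L^2$ norm $O(T^{-1/2})$.
3. Expand the second sum by Taylor's formula and apply (EC.4). It becomes $-T^{-1}\sum_tg_t(1+\kappa/r_t)\rho_t^2+o(1)$.

The terms with $t=0$ or $t=T$ are negligible. Next,

$$\mathbb E_t(z-X^\top b_t)^2=\|v\|_2^2+2\bar v\rho_t+\rho_t^2-L_t .$$

It remains to complete the square,

$$2\bar v\rho-\frac\kappa r\rho^2=\frac{\bar v^2r}\kappa-\frac\kappa r\Big(\rho-\frac{\bar vr}\kappa\Big)^2,$$

and to pass from Riemann sums to integrals. ∎

Choose $\kappa=\kappa(v)$. The constant term in the lemma is then $\|v\|_2^2(A+\kappa B)=\mathcal E(v)$. This proves part 1.

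### EC.2.3. The scheduled rule attains the bound

The signs in (7) do not change when $v$ is rescaled, so assume $\|v\|_2=1$. Then $\bar v=\kappa$. Under (7) we have $L_t=0$, so it remains to show that $\rho_t$ follows $r_t$.

By Gaussian symmetry,

$$\mathbb E_t(z-X^\top b_t)^2=D(\rho_t),\qquad\mathbb E_t\big[(z-X^\top b_t)X\big]=-\Big(1+\frac\kappa{\rho_t}\Big)b_t.\tag{EC.5}$$

Here and below, terms containing a factor $b_t$ are read as zero when $b_t=0$.

Telescope $\rho_u^2=I_u'(a_u)$ and make the same three replacements, now using (EC.3). Write $q_t=b_t^\top R_tb_t$, so that $0\le q_t\le\rho_t^2/\lambda_0$. At step $t$, after multiplying by $T$:

- the new patient contributes $g_{a,t}D(\rho_t)-2g_t(1+\kappa/\rho_t)q_t$;
- the change of $a$ contributes $2g_t(1+\kappa/r_t)q_t$.

Therefore

$$\rho_u^2=\frac1T\sum_{t=1}^{u-1}\Big[g_{a,t}D(\rho_t)+2\kappa g_tq_t\Big(\frac1{r_t}-\frac1{\rho_t}\Big)\Big]+o(1).$$

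We have no equation for $q_t$. We need none, because its coefficient vanishes when $\rho_t=r_t$.

By (5), $r_u^2=T^{-1}\sum_{t=1}^{u-1}g_{a,t}D(r_t)+o(1)$. Moreover,

$$|D(\rho)-D(r)|\le\Big(1+\frac{2\kappa}r\Big)|\rho^2-r^2|,\qquad q\,\Big|\frac1r-\frac1\rho\Big|\le\frac{|\rho^2-r^2|}{\lambda_0r}.$$

So $e_u=\mathbb E|\rho_u^2-r_u^2|$ satisfies

$$e_u\le o(1)+\frac CT\sum_{t=1}^{u-1}(t/T)^{-1/2}e_t .$$

The weights have a bounded sum. The discrete Gronwall inequality gives $\max_ue_u\to0$. Since $(\rho_t-r_t)^2\le|\rho_t^2-r_t^2|$, Lemma EC.2 proves part 2.

For part 3, independence of the signs and exchangeability give $\mathbb E\,I_T(0)=\|v\|_2^2\,\mathbb E\,\Omega_{TT}$. Applying (EC.2) to the last coordinate vector shows that $\Omega_{TT}=G_{T-1}(0)$. Lemma EC.1 completes the proof. ∎

### EC.2.4. Cross information

The same cancellation determines the information that $z$ shares with other regressors.

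**Lemma EC.3.** *Let $z$ follow the scheduled rule. Let $z'_t$ be bounded and drawn, independently of everything else, from a law that depends only on $(K_t,\varsigma_t)$. Write $m_k^\pm$ for its mean when $(K_t,\varsigma_t)=(k,\pm1)$. Then, in $L^1$,*

$$\frac{z^\top\Omega z'}T\to\sum_kp_k\ell_k\,\frac{m_k^+-m_k^-}2,\qquad\text{where }\ \ell_k=Av_k+\sqrt{2/\pi}\,\|v\|_2B .$$

*Proof.* Assume $\|v\|_2=1$, and let $\tilde b_t$ be the minimizer in (2) for $z'$. Polarize the quadratic form (2). The resulting bilinear form has increment $T^{-1}G_t(z-X^\top b_t)(z'-X^\top\tilde b_t)$. Its derivative in $a$ is $b_t^\top\tilde b_t$, and its second derivative is bounded. The three replacements and (EC.5) give

$$\frac{z^\top\Omega z'}T=\frac1T\sum_{t=1}^{T-1}g_t\Big\{\mathbb E_t\big[(z-X^\top b_t)z'\big]+\kappa\,b_t^\top\tilde b_t\Big(\frac1{\rho_t}-\frac1{r_t}\Big)\Big\}+o(1).$$

The second term in braces is at most $C|\rho_t-r_t|/r_t$ in absolute value, so its contribution vanishes.

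For the first term, $z-X^\top b_t=\varsigma_{t+1}(v_{K_{t+1}}+|X^\top b_t|)$. Given $\mathcal F_t$, the sign is fair and independent of $(K_{t+1},|X^\top b_t|)$. The first term therefore equals

$$\sum_kp_k\big(v_k+\sqrt{2/\pi}\,\rho_t\big)\frac{m_k^+-m_k^-}2 .$$

Replace $\rho_t$ by $r_t$ and sum over $t$. ∎

## EC.3. Proof of Theorem 2

Write $\bar\Phi$ for the standard normal tail. We use the identity $\int_0^\infty2x\bar\Phi(x/s)\,dx=s^2/2$.

### EC.3.1. The least favorable direction

Fix $c\in\mathcal C$. We first check that the minimum defining $\mathcal I(c)$ is attained.

The map $z\mapsto I_T(0)^{1/2}$ is a norm bounded by $(T^{-1}\sum_tz_t^2)^{1/2}$. Truncating a $v$-admissible sequence makes it $v'$-admissible. Theorem 1 therefore gives

$$\big|\mathcal E(v)^{1/2}-\mathcal E(v')^{1/2}\big|\le\|v-v'\|_2 .$$

Also $\mathcal E(v)\ge\eta_0\|v\|_2^2$, because $\hat g\ge\eta_0$. Both $v^h$ and $c^\top h$ depend on $h$ only modulo the kernel of the seminorm $h\mapsto\|v^h\|_2$. Hence a minimizer $h$ exists, and $\mathcal I(c)>0$.

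Write $v=v^h$. Adding multiples of the vectors $u_k$ to $h$ changes neither $v$ nor $c^\top h$. So we may assume that

$$\max_w\phi(k,w)^\top h=v_k=-\min_w\phi(k,w)^\top h .$$

Under every policy, $z_t=\phi(K_t,W_t)^\top h$ is then $v$-admissible.

**Lemma EC.4.** *There is a policy that uses no outcomes and satisfies $T^{-1}F^\top\Omega z\to\mathcal I(c)\,c$ in probability, where $F$ has rows $\phi(K_t,W_t)^\top$.*

*Proof.* Take $A$ and $B$ from the schedule for $\kappa=\kappa(v)$. Apply Lemma EC.2, with this schedule, to a sequence that attains $\mathcal E(v')$. This gives

$$\mathcal E(v')\le\bar{\mathcal E}(v'):=A\|v'\|_2^2+\frac{2B}{\pi\kappa}\|v'\|_1^2,$$

with equality at $v'=v$. So $h$ also minimizes $\bar{\mathcal E}(v^{h'})$ subject to $c^\top h'=1$.

The gradient of $\bar{\mathcal E}$ at $v$ is $(2p_k\ell_k)_k$. Comparing directional derivatives shows that $h$ minimizes the convex function $\sum_kp_k\ell_kv_k^{h'}$ under the same constraint. That function therefore has a subgradient at $h$ parallel to $c$:

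$$\sum_kp_k\ell_k\,\frac{\bar\phi_k^+-\bar\phi_k^-}2=\vartheta c .$$

Here $\bar\phi_k^+$ is a convex combination of the vectors $\phi(k,w)$ that maximize $\phi(k,w)^\top h$, and $\bar\phi_k^-$ is one of those that minimize it. Multiplying by $h$ gives $\vartheta=\sum_kp_k\ell_kv_k=\mathcal I(c)$.

Now generate signs by (7). Given type $k$ and sign $\pm$, draw the treatment with the weights of $\bar\phi_k^\pm$. Then $z_t=\varsigma_tv_{K_t}$. Apply Lemma EC.3 to each column of $F$. ∎

### EC.3.2. Lower bound

It suffices to treat $\Delta=0$. Fix $x>0$ and a point $y\in c^\perp$ that lies on no other hyperplane. Let $P_\theta$ be the law of the data when $\mu=y+\theta h$, with $\beta$ integrated out.

Under $P_\theta$, given the past data and $(K_t,X_t,W_t)$, the outcome $Y_t$ is normal with variance $\sigma^2/G_{t-1}(0)$. Its mean is $\theta(z_t-X_t^\top b_{t-1}(0))$ plus an observed term that does not involve $\theta$. After standardizing, the manager observes $Z_t\sim\mathcal N(\theta\zeta_t,1)$, with $\zeta_t$ known beforehand. By (EC.2),

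$$\sum_t\zeta_t^2=T I_T(0)/\sigma^2 .$$

Fix $\delta>0$ and put $Q=T(\mathcal I(c)+\delta)/\sigma^2$. Stop the trial just before $\sum\zeta_t^2$ would exceed $Q$. By Theorem 1, stopping has probability $o(1)$, uniformly in $\theta$ and the policy. Then add one artificial observation that brings the sum to exactly $Q$.

In this modified experiment, the likelihood ratio against $\theta=0$ is $\exp(\theta\sum\zeta_tZ_t-\theta^2Q/2)$. It has mean one for every $\theta$. So $\sum\zeta_tZ_t$ is sufficient and has law $\mathcal N(\theta Q,Q)$. For $\theta=x/\sqrt T$ it follows that

$$1-\mathrm{TV}(P_\theta,P_{-\theta})\ge2\bar\Phi\big(x\sqrt{\mathcal I(c)+\delta}/\sigma\big)-o(1).$$

For any final selection, the opportunity costs at $y+\theta h$ and $y-\theta h$ sum to at least

$$U(y+\theta h)+U(y-\theta h)-2U(y),$$

which equals $J_c(y)\theta$ for large $T$. The two expected costs therefore sum to at least $J_c(y)\,\theta\,(1-\mathrm{TV})$.

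Integrate over $0<x<L$ and over $y$ in a compact subset of $c^\perp$ that avoids the other hyperplanes. The map $(y,\theta)\mapsto y+\theta h$ has unit Jacobian. The regions for different $c$ are disjoint for large $T$. Apply Fatou's lemma, then enlarge the compact sets, and let $L\to\infty$ and $\delta\downarrow0$. This gives the lower bound.

### EC.3.3. Upper bound

Fix $\epsilon\in(0,1)$ and $L>0$.

*Pilot.* Randomize the first $\lceil\epsilon T\rceil$ patients uniformly. For large $T$, the first $N=\lfloor\epsilon T/2\rfloor$ outcomes are then available. Write $\phi_t=\phi(K_t,W_t)$ and set

$$\hat\mu=\big(\mathbb E\,\phi_1\phi_1^\top\big)^{-1}\frac1N\sum_{t\le N}\phi_tY_t .$$

Given $(\mu,\beta)$, this is an average of i.i.d. vectors with mean $\mu$. Since $\mathbb E|\beta|^4$ is bounded,

$$\mathbb E\big[T^2|\hat\mu-\mu|^4\mid\mu\big]\le C_\epsilon(1+|\mu|^4).\tag{EC.6}$$

*Second stage.* The remaining $T'$ patients form a trial that satisfies Assumption 2, with $\Lambda'=(T/T')\Lambda$. Let $\mathcal E'$ and $\mathcal I'$ be its constants.

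By (EC.2), the last $T-T'$ patients of a $T$-patient trial add at most $C\epsilon\max_kv_k^2$ to $\mathbb E\,I_T(0)$, with $C$ independent of $v$. Since $\max_kv_k^2\le C\mathcal E(v)$, Theorem 1 gives $(1-\epsilon)\mathcal E'(v)\ge(1-C\epsilon)\mathcal E(v)$ for all $v$. Hence

$$(1-\epsilon)\mathcal I'(c)\ge(1-C\epsilon)\mathcal I(c).\tag{EC.7}$$

Choose the $c$ whose hyperplane is nearest to $\hat\mu$, and run the policy of Lemma EC.4 on the second stage. From the second-stage data compute

$$\hat\theta=c^\top\hat\mu+\frac{z^\top\Omega(Y-F\hat\mu)}{T'\mathcal I'(c)} .$$

Let $\tilde\mu=\hat\mu+\xi c$, where $\xi$ is $\hat\theta-c^\top\hat\mu$ clipped to $[-L/\sqrt T,L/\sqrt T]$. Select the treatments that are optimal for $\tilde\mu$.

*Limit law.* Suppose for the moment that $c$ is fixed in advance. Then

$$\hat\theta-c^\top\mu=\Big(c-\frac{F^\top\Omega z}{T'\mathcal I'(c)}\Big)^{\!\top}(\hat\mu-\mu)+\frac{z^\top\Omega(\mathbf X\beta+\varepsilon)}{T'\mathcal I'(c)} .$$

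For bounded $\mu$, the first term is $o_P(T^{-1/2})$ by Lemma EC.4 and (EC.6). The second-stage design is independent of $(\beta,\varepsilon)$. So, given that design, the second term is centered normal with variance $\sigma^2z^\top\Omega z/(T'\mathcal I'(c))^2$. Consequently

$$\sqrt T(\hat\theta-c^\top\mu)\Rightarrow\mathcal N(0,s_c^2),\qquad s_c^2=\frac{\sigma^2}{(1-\epsilon)\mathcal I'(c)} .$$

*Integration.* Let $\mathrm{OC}(\mu)$ be the expected opportunity cost given $\mu$. Partition $\mathbb R^d$ by nearest hyperplane. On the part belonging to $c$, write $\mu=y+xc/\sqrt T$ with $y\in c^\perp$. This part contributes $\iint\sqrt T\,\mathrm{OC}(\mu)f(\mu)\,dx\,dy$ to $T\cdot\mathrm{EOC}$.

The opportunity cost is at most $C|\tilde\mu-\mu|$, and it vanishes unless $\sqrt T|\tilde\mu-\mu|\ge|x|$. By (EC.6) and the clipping, the integrand is at most

$$C_{\epsilon,L}\,(1+|x|)^{-3}(1+|\mu|^4)f(\mu).$$

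Since $f$ is Gaussian and $|\mu|\ge|y|$, this has an integrable bound that does not depend on $T$.

Now fix $x\ne0$ and a point $y$ on no other hyperplane. With probability tending to one, the pilot chooses $c$ and no other hyperplane meets the segment from $\mu$ to $\tilde\mu$. The complementary event contributes $o(1)$ by (EC.6).

On the main event, the cost is at most $J_c(y)|x|/\sqrt T$, and it is zero unless $x\,c^\top\tilde\mu\le0$. That requires either $x\hat\theta\le0$ or $\sqrt T|\hat\mu-\mu|\ge|x|+L$. Hence

$$\limsup_T\sqrt T\,\mathrm{OC}(\mu)\le J_c(y)|x|\Big[\bar\Phi(|x|/s_c)+\frac{C_\epsilon(1+|y|^4)}{(|x|+L)^4}\Big].$$

The reverse Fatou lemma yields

$$\limsup_T\,T\cdot\mathrm{EOC}^*(T)\le\sum_c\frac{s_c^2}2\int_{c^\perp}J_cf\,dy+\frac{C_\epsilon}{L^2}.$$

Let $L\to\infty$. Then let $\epsilon\downarrow0$ and use (EC.7). ∎

## EC.4. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The lower bound follows from $\hat g\ge\eta_0$ and (6). For the upper bound, note that

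$$\frac{\hat g(0)}{\eta_0}=\frac1{\chi(\bar r)}<\frac1{\chi(\infty)}=C_\kappa .$$

It therefore suffices to show that $\eta(\kappa)\le\hat g(0)$.

Put $S=\omega\,(\Psi'(\hat g)-\hat s)>0$. By (EC.1), $\hat s'=2xS/(D\omega)$ and $S'=\omega\,(\Psi'(\hat g))'\le0$. It follows that

$$1=\int_0^{\bar r}S\,d\Big(1-\frac1\omega\Big),\qquad\frac{\eta(\kappa)}{\hat g(0)}=\int_0^{\bar r}S\,\frac{2x(1+\kappa x)}{D^2}\,dx=\int_0^{\bar r}S\,d\Big(\frac{x^2}D\Big).\tag{EC.8}$$

The difference between the two integrators is

$$N=1-\frac1\omega-\frac{x^2}D=\frac{1+2\kappa x-1/\chi}D .$$

Since $D\ge1+2\kappa x$, we have $1/\chi\le1+2\kappa x$, so $N\ge0$. Also $N(0)=0$. Integration by parts gives

$$\int_0^{\bar r}S\,dN=S(\bar r)N(\bar r)-\int_0^{\bar r}NS'\,dx\ge0.\qquad∎$$

**Proof of Theorem 4.**

*The formula.* The existence and uniqueness arguments of Section EC.1 apply to $\Psi'(g)=\gamma/(1-g)^2$ and $\eta_0=1-\gamma$, because $\Psi'(\eta_0)=1/\gamma>1$. They also show that $\hat s(\bar r)-1$ changes sign at its unique root. The proof of Theorem 3 applies as well.

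Let $\eta^\lambda$ be the efficiency when $\Lambda=\lambda\,\mathrm{Id}$. The functions $\hat g$ and $\hat s$ depend on $\lambda$ only through $\eta_0$, which tends to $1-\gamma$ as $\lambda\downarrow0$. The sign change implies that the roots converge. Hence $\eta^\lambda\to\eta^{\rm LS}(\gamma)$.

*The limit.* For every $\lambda>0$ we have $\mathcal P_T\le I_T(0)$. Theorem 1 gives $\limsup_T\sup\mathbb E\,\mathcal P_T\le\eta^\lambda$.

Conversely, run the scheduled rule for $\lambda$, and let $(b_0,b)$ attain $\mathcal P_T$. The extreme eigenvalues of the sample covariance matrix, centered or not, converge in probability to $(1\pm\sqrt\gamma)^2$ (Bai and Yin 1993). So $|b|^2\le(1-\sqrt\gamma)^{-2}+o_P(1)$, and $\mathbf 1^\top\Omega\mathbf 1/T$ is bounded away from zero in probability. By (2),

$$\mathcal P_T+\lambda|b|^2\ge\frac{(z-b_0\mathbf 1)^\top\Omega(z-b_0\mathbf 1)}T\ge\frac{z^\top\Omega z}T-\frac{(z^\top\Omega\mathbf 1/T)^2}{\mathbf 1^\top\Omega\mathbf 1/T}.$$

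Lemma EC.3 gives $z^\top\Omega\mathbf 1/T\to0$. Hence

$$\liminf_T\sup\mathbb E\,\mathcal P_T\ge\eta^\lambda-\lambda(1-\sqrt\gamma)^{-2}.$$

Let $\lambda\downarrow0$.

*The case $\gamma\uparrow1$.* Since $\hat g\le C^*(1-\gamma)$, we have $\Psi'(\hat g)\to1$ uniformly. The equation $\hat s(\bar r)=1$ then forces $\bar r\to\infty$, so $\hat g(0)/(1-\gamma)\to C^*$.

Pointwise, $\hat s\to1-1/\omega$ and $S\to1$. Fatou's lemma in (EC.8) gives $\liminf\eta^{\rm LS}/\hat g(0)\ge1$. We already know that $\eta^{\rm LS}\le\hat g(0)$, so $\eta^{\rm LS}\sim C^*(1-\gamma)$. Taking $\lambda$ small then shows that $C^*$ is sharp in Theorem 3.

*The case $\gamma\downarrow0$.* Put $\delta=1-\hat g(0)\in(0,\gamma)$. Since $\chi(\bar r)>1-\gamma$, we have $\bar r=O(\gamma)$. Also $\Psi'(\hat g)\ge1/\gamma$, while $\hat s\le1$. So, uniformly on $(0,\bar r]$,

$$1-\hat g\sim\delta+2\kappa x,\qquad1-\hat g(1+\kappa x)\sim\delta+\kappa x,\qquad\hat s'\sim\frac{2\gamma x}{(\delta+2\kappa x)^2}.$$

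From $\int\hat s'\,dx=1$ we get $\log(1+2\kappa\bar r/\delta)\ge(2\kappa^2-o(1))/\gamma$. Hence $\delta=o(\gamma^2)$, and $\gamma=1-\hat g(\bar r)\sim2\kappa\bar r$. Therefore

$$1-\eta^{\rm LS}\sim\delta+\int_0^{\bar r}\frac{2\gamma\kappa x^2}{(\delta+2\kappa x)^2}\,dx\sim\frac{\gamma\bar r}{2\kappa}\sim\frac{\gamma^2}{4\kappa^2}=\frac{\pi\gamma^2}8.\qquad∎$$

## EC.5. Proof of Proposition 2

The idea is that optimality of fEVI would force $d_t$ to be asymptotically an eigenvector of $M_t$, which the dynamics do not allow.

Let $\kappa=\sqrt{2/\pi}$ and $n_t=b_t(0)/|b_t(0)|$, with $n_t=0$ if $b_t(0)=0$. Under fEVI, $\mathbb E_t[zX]=-\kappa n_t$. So Lemma EC.2 holds with

$$L_t=2\kappa\big(\rho_t-n_t^\top b_t(a_t)\big).$$

For fixed $s$ and $a$, the first two replacements in the proof of that lemma also give

$$I_{\lfloor sT\rfloor}(a)=\frac1T\sum_{t<\lfloor sT\rfloor}g(t/T,a)\big[1+2\kappa n_t^\top b_t(a)+|b_t(a)|^2\big]+o_P(1).\tag{EC.9}$$

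Suppose the proposition is false. By a diagonal argument, we can choose a sequence $T\to\infty$ and one sample path for each $T$ such that:

- $\liminf I_T(0)\ge\eta(\kappa)$;
- the remainder in Lemma EC.2 tends to zero, and so does the remainder in (EC.9) for all rational $s$ and $a$;
- $\|M_T\|\le C$.

Let $\xi_t$ be the spectral measure of $M_t$ at the vector $d_t$. It has bounded mass and is supported in $[\lambda_0,C]$. It determines all the terms above, because

$$I_t(a)=\frac tT-\int\frac{\xi_t(dx)}{x+a},\qquad b_t(a)^\top b_t(a')=\int\frac{\xi_t(dx)}{(x+a)(x+a')} .$$

Pass to a subsequence along which $\xi_{\lfloor sT\rfloor}$ converges weakly for every rational $s$. For rational $a$, the quantity $I_t(a)$ is nondecreasing in $t$, and by (EC.9) its limit is Lipschitz in $s$. These transforms determine the measure. So $\xi_{\lfloor sT\rfloor}$ converges for every $s$, to a limit $\xi_s$ that is continuous in $s$.

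Both nonnegative sums in Lemma EC.2 must tend to zero. By bounded convergence and continuity, this has two consequences for every $s\in(0,1)$:

- $\int(x+a(s))^{-2}\xi_s(dx)=r(s)^2>0$;
- Cauchy–Schwarz holds with equality for $1/x$ and $1/(x+a(s))$ in $L^2(\xi_s)$.

Since $a(s)>0$, the measure $\xi_s$ is a single atom. Let $x_s$ be its location and $y_s^2$ its mass, with $y_s>0$. In the limit, (EC.9) becomes

$$s-\frac{y_s^2}{x_s+a}=\int_0^sg(u,a)\,D\Big(\frac{y_u}{x_u+a}\Big)du\qquad\text{for all }a\ge0 .$$

The right side is continuously differentiable in $s\in(0,1)$. Using two values of $a$ shows that $x_s$ and $y_s$ are too. Differentiating in $s$ gives

$$g(s,a)\,\big[(x_s+a)^2+2\kappa y_s(x_s+a)+y_s^2\big]=P(a)$$

for a monic quadratic polynomial $P$.

The function $g(s,\cdot)=1/(1+h(s,\cdot))$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, because $h$ is positive for $a>0$ and is not real for nonreal $a$. Since $\kappa<1$, the bracket has two nonreal roots. These must also be roots of $P$. So $P$ equals the bracket and $g(s,\cdot)\equiv1$, which contradicts $g<1$. ∎
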